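# A sharp threshold for global optimality of convex–nonconvex majorization–minimization in Gaussian denoising on grids

Claude

*Autonomous unpublished manuscript*

**Abstract** Convex–nonconvex majorization–minimization (CNC-MM) is designed for functionals whose penalty exceeds the convexity limit by a factor $1+\varepsilon$. We ask how large $\varepsilon$ can be before the method, applied to noisy data, stops finding the global minimizer. We answer this for nonconvex anisotropic total variation denoising of a bounded signal on a $d$-dimensional grid of $n$ points, with a fixed regularization parameter and white Gaussian noise of fixed variance. For a class of penalties that includes the logarithmic, rational and arctangent ones, there is a sharp threshold at an explicit multiple of $(\log\log n/\log n)^{2/d}$. Below it, with probability tending to one, the method reaches the global minimizer from every initial guess. Above it, for bounded $\varepsilon$, the method started from a constant signal fails with probability tending to one. For this initial guess we also find the logarithmic asymptotics of the expected optimality gap as $\varepsilon\to0$ on large grids. Both laws are the same for CNC-MM and for iteratively reweighted $\ell_1$ minimization.

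**Keywords** nonconvex total variation · majorization–minimization · spurious local minimizers · Lifshitz tails

## 1 Introduction

We study the global minimization of the denoising functional

$$\mathcal J(x):=\frac12\|x-b\|^2+\mu\sum_{e\in E}\phi\big((Lx)_e;a\big),\qquad x\in\mathbb R^V.\tag{1}$$

Here $V=\{1,\dots,N\}^d$ is a grid of $n=N^d$ points, $E$ is its set of nearest-neighbor edges, and $L$ takes forward differences along the edges. The norm is Euclidean, $b$ is the observed signal, and $a$ is the concavity parameter of the penalty $\phi$. We write

$$\rho:=\frac1{4d},\qquad \gamma:=\mu a=(1+\varepsilon)\rho.\tag{2}$$

The functional is convex on grids of all sizes exactly when $\varepsilon\le0$.

Lanza, Morigi, Selesnick and Sgallari [10] introduced CNC-MM for the regime $\bar\tau:=1+\varepsilon>1$. Each iteration replaces the penalty by a less concave majorant, chosen so that the whole surrogate is convex. Their third experiment is (1) with $d=1$, Gaussian noise and a constant initial guess. On the basis of a two-variable example, they also suggest that CNC-MM avoids local minimizers more often than piecewise linear majorization (L-MM, or iteratively reweighted $\ell_1$).

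This raises a question: *how far beyond the convexity limit does CNC-MM still compute the global minimizer of (1), and does it get farther than L-MM?*

The answer depends on the penalty through one exponent $\kappa$, defined in Section 2. It equals $1$ for the logarithmic and rational penalties and $2$ for the arctangent penalty. Let $\Lambda_d$ be the first Dirichlet eigenvalue of the Laplacian on a ball of unit volume in $\mathbb R^d$, and set

$$\nu_\varepsilon:=\Big(\frac{\Lambda_d}{4d\,\varepsilon}\Big)^{d/2},\qquad I(\varepsilon):=\frac{\nu_\varepsilon}{\kappa}\log\frac1\varepsilon,\qquad \varepsilon_n:=\frac{\Lambda_d}{4d}\Big(\frac{2\log\log n}{\kappa d\,\log n}\Big)^{2/d}.\tag{3}$$

For a bounded signal in white Gaussian noise, with $\mu$ and the noise variance fixed, we prove the following.

a) If $\varepsilon\le(1-\eta)\varepsilon_n$ for a fixed $\eta>0$, then with probability tending to one $\mathcal J$ has a single stationary point. CNC-MM converges to it from every initial guess.

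b) If $\varepsilon\ge(1+\eta)\varepsilon_n$ and $\varepsilon$ stays bounded, then with probability tending to one CNC-MM started from a constant signal misses the global minimum.

c) From that initial guess, the expected final optimality gap per sample is $\exp(-(1+o(1))I(\varepsilon))$ as $\varepsilon\to0$, uniformly in $N\ge1/\varepsilon$. For worst-case data it is of order $\varepsilon^{1+2/\kappa}$.

d) Statements a)–c) hold, with the same $\varepsilon_n$ and $I$, for a class of separable majorants that contains those of both CNC-MM and L-MM.

Section 2 specifies the penalties and the majorants. Section 3 bounds the probability of multiple stationary points, and Section 4 constructs local patterns of data that trap the iterates. Section 5 combines these into the main results, Propositions 5 and 6. Examples and conclusions follow in Sections 6 and 7.

### 1.1 Related work

Convex functionals with nonconvex penalties go back to [2, 12], and the convexity limit of (1) for $d=1$ is due to [14]. Beyond the limit, [10] proves that the objective values converge and that the steps tend to zero. Convergence of reweighted methods to stationary points is treated in [13], and nonconvex surrogates are used in [8]. These results do not decide whether the limit for (1) is globally optimal.

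In sparse regression, a unique stationary point can be guaranteed under restricted strong convexity that dominates the concavity of the penalty [11]; see also the oracle results of [7]. Those guarantees need a sparse target and a regularization parameter that dominates the noise. We assume neither, and in our setting the concavity exceeds the curvature of the fidelity term. The negative results of [4, 15] rely on specially constructed design matrices. We know of no earlier threshold for (1) with random data.

The rate $I(\varepsilon)$ is a Lifshitz tail, familiar from random Schrödinger operators. The role of the ball goes back to Donsker and Varadhan [6], and tails with a logarithmic correction were obtained for independent potentials by Biskup and König [1]. We borrow this rare-region picture, the Faber–Krahn inequality [9] and IMS localization [5]. Barrier and level-set arguments are also classical. Two further steps are needed here. The effective potential depends on the unknown stationary point, so it must be bounded by a local function of the data. Also, a region of negative curvature need not mislead the algorithm, so we must control all iterates, whatever the data outside that region.

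## 2 Penalty functions and their majorants

We take $\phi(t;a)=\varphi(a|t|)/a$, where:

A1) $\varphi\in\mathcal C^2([0,\infty))$, $\varphi(0)=0$ and $\varphi'(0)=1$;

A2) $\varphi'>0$ and $\varphi''\le0$;

A3) $c\min(t,1)^\kappa\le1+\varphi''(t)\le Ct^\kappa$ for all $t\ge0$ and some $\kappa,c,C>0$.

Table 1 shows that the three penalties of [10] qualify.

| | $\phi_{\log}$ | $\phi_{\rm rat}$ | $\phi_{\rm atan}$ |
|---|---|---|---|
| $\varphi'(t)$ | $(1+t)^{-1}$ | $(1+t/2)^{-2}$ | $(1+t+t^2)^{-1}$ |
| $1+\varphi''(t)$ | $1-(1+t)^{-2}$ | $1-(1+t/2)^{-3}$ | $\dfrac{3t^2+2t^3+t^4}{(1+t+t^2)^2}$ |
| $\kappa$ | 1 | 1 | 2 |

**Table 1** Penalties satisfying A1)–A3).

Throughout the paper we assume A1)–A3) and the following hypotheses.

H1) $b=\bar x+\sigma\xi$, where $\bar x$ is deterministic, $\|\bar x\|_\infty\le B$, and the $\xi_i$ are independent standard normal variables.

H2) The quantities $d,\varphi,B$ and $\mu,\sigma,\varepsilon_{\max}>0$ are fixed, and $a$ is determined by (2) with $0<\varepsilon\le\varepsilon_{\max}$.

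Positive constants $c,C,\varepsilon_0$ may depend on the fixed quantities and on a tolerance $\eta$. They never depend on $N$, $\varepsilon$, $\bar x$ or the majorants.

Put $\psi:=\mu\phi(\cdot;a)$. By A1)–A3),

$$\psi(t)=\mu|t|-\frac\gamma2t^2+G(t),\qquad c\min(|t|,1)^\kappa\le G''(t)\le C|t|^\kappa,\tag{4}$$

where $G\in\mathcal C^2(\mathbb R)$ is even and $G(0)=0$. A point $x$ is *stationary* if

$$x-b+L^Tp=0,\qquad |p_e|\le\mu,\qquad p_e=\psi'((Lx)_e)\ \text{ whenever }(Lx)_e\ne0,\tag{5}$$

for some $p\in\mathbb R^E$. The set $\mathcal X$ of stationary points contains all local minimizers. Each $x\in\mathcal X$ satisfies $\|x-b\|_\infty\le2d\mu$.

**Definition 1** Fix $\underline\tau\in[0,1)$. An *admissible majorant* at $v\in\mathbb R$ is an even function $m\ge\psi$, of class $\mathcal C^2$ on $[0,\infty)$, such that

$$m(v)=\psi(v),\qquad m'(|v|)=\psi'(|v|),\qquad 0\le m'\le\mu,\quad -\underline\tau\rho\le m''\le0\ \text{ on }[0,\infty).$$

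Derivatives at zero are taken from the right. An *MM step* from $x$ chooses an admissible majorant $m_e$ at $(Lx)_e$ for each edge, and returns

$$x^+=\arg\min_y\ \frac12\|y-b\|^2+\sum_{e\in E}m_e((Ly)_e).\tag{6}$$

An *MM sequence* $\{x^{(k)}\}$ consists of successive MM steps.

L-MM is the case $\underline\tau=0$. The CNC-MM majorants in [10, Proposition 3 and (42)] have the form $\mu w_m\phi(\cdot;a_m)+\text{const}$, with $0<w_m\le1$ and $\mu w_ma_m=\underline\tau\rho$. They are therefore admissible.

Since $\psi'(|v|)\ge\mu-\gamma|v|$ and $\rho<\gamma$, every admissible majorant at $v$ satisfies

$$m'(t)\ge\mu-\gamma\bar t-\rho\,(t-\bar t)_+\qquad\text{for all }t\ge0,\ \bar t\ge|v|.\tag{7}$$

Because $\rho\|L\|^2\le1$, the surrogate in (6) is $(1-\underline\tau)$-strongly convex. As in [10], this gives

$$\mathcal J(x)-\mathcal J(x^+)\ge\tfrac12(1-\underline\tau)\|x^+-x\|^2.\tag{8}$$

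**Lemma 1** *Every MM sequence is bounded, and its accumulation points are stationary.*

*Proof* The point $x^+$ satisfies (5) with $m_e$ in place of $\psi$, so $\|x^+-b\|_\infty\le2d\mu$. By (8), the steps tend to zero. For a majorant at $v$ we have $|m'(|t|)-\psi'(|v|)|\le\rho|t-v|$. Passing to a subsequence along which the iterates and the multipliers converge gives (5). ∎

## 3 Stationary points beyond the convexity limit

Convexity is first lost in directions close to the checkerboard $\chi_i:=(-1)^{i_1+\dots+i_d}$. We therefore multiply signals entrywise by $\chi$, and we extend them by zero to $\mathbb Z^d$. Define

$$(\Delta w)_i:=\sum_{j\sim i}(w_i-w_j),\qquad (Hw)_i:=w_i-\gamma\sum_{j\sim i}(w_i+w_j)=\gamma(\Delta w)_i-\varepsilon w_i,$$

where $j\sim i$ denotes adjacency in $\mathbb Z^d$. Let $\mathcal E(w):=\langle\Delta w,w\rangle$, which is the sum of $(w_i-w_j)^2$ over the edges of $\mathbb Z^d$. Let $\|w\|_S^2:=\sum_{i\in S}w_i^2$.

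If $w=\chi z$, then $|(Lz)_e|=|w_i+w_j|$ for $e=\{i,j\}\in E$. Hence

$$\|z\|^2-\gamma\|Lz\|^2\ge\langle Hw,w\rangle=\gamma\mathcal E(w)-\varepsilon\|w\|^2.\tag{9}$$

**Proposition 1** *Let $(x,p)$ satisfy (5), let $z\in\mathbb R^V$, and put $t=Lx$, $s=Lz$. Then*

$$\mathcal J(x+z)-\mathcal J(x)\ge\frac12\|z\|^2-\frac\gamma2\|s\|^2+\sum_{e\in E}R_e,\tag{10}$$

*where*

$$R_e:=(\mu-|p_e|)\,|s_e|\,\mathbf 1_{\{t_e=0\}}+c\,\min\big(\max(|t_e|,|s_e|),1\big)^\kappa s_e^2\ \ge0.$$

*Proof* By (5), the left side of (10) equals

$$\tfrac12\|z\|^2+\sum_e\big[\psi(t_e+s_e)-\psi(t_e)-p_es_e\big].$$

Split each bracket according to (4), and drop the index $e$. The absolute value contributes at least the first term of $R_e$. The quadratic contributes $-\gamma s^2/2$. The function $G$ contributes

$$s^2\int_0^1(1-\vartheta)\,G''(t+\vartheta s)\,d\vartheta.$$

Let $M=\max(|t|,|s|)$. The set of $\vartheta\in[0,1]$ with $|t+\vartheta s|<M/8$ is empty if $|s|<M/2$, and has measure at most $1/2$ otherwise. By (4), the integral is at least $c\min(M,1)^\kappa$. ∎

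We also need a lattice form of the Faber–Krahn inequality. Its proof is deferred to the Appendix.

**Lemma 2** *For every $\eta\in(0,1)$ there is $K$ with the following property. If $\nu\ge K$, $S\subset\mathbb Z^d$, $|S|\le\nu$, and $w$ has finite support, then*

$$\mathcal E(w)+K\nu^{-2/d}\|w\|_{S^c}^2\ge(1-\eta)\Lambda_d\,\nu^{-2/d}\|w\|^2.$$

**Proposition 2** *For every $\eta\in(0,1)$ there is $\varepsilon_0$ such that, for $\varepsilon\le\varepsilon_0$ and all $N$,*

$$\mathbb P(|\mathcal X|>1)\le n\,e^{-(1-\eta)I(\varepsilon)},\qquad \mathbb E\,(\operatorname{diam}\mathcal X)^2\le n\,e^{-(1-\eta)I(\varepsilon)}.$$

*Proof* Put $\delta=(\varepsilon\log(1/\varepsilon))^{1/\kappa}$. We take $\varepsilon$ small, so that in particular $\delta\le1$ and $\gamma\le1$.

*Step 1: a local condition on the data.* For $i\in V$, let $i'=i-(1,0,\dots,0)$. Call $i$ *resonant* if $i'\in V$ and

$$|b_i-b_{i'}-l\mu|\le(4d+1)\delta\quad\text{for some integer }|l|\le4d.$$

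Let $Z$ be the set of resonant vertices. Given the data that precede $i$ lexicographically, $i$ is resonant with probability at most $C\delta$. Consequently

$$\mathbb P(S\subset Z)\le(C\delta)^{|S|}\qquad\text{for every }S\subset V.\tag{11}$$

*Step 2: the difference of two stationary points concentrates on $Z$.* Let $x$ and $x+z$ be stationary, labeled so that $\mathcal J(x+z)\le\mathcal J(x)$. Use the notation of Proposition 1 and put $w=\chi z$.

Call an edge *soft* if $|t_e|\le\delta$ and $|p_e|\ge\mu-\delta$, and *stiff* otherwise. Every stiff edge has $R_e\ge c\delta^\kappa s_e^2$. This is clear if $\max(|t_e|,|s_e|)>\delta$. In the remaining case $|p_e|<\mu-\delta$. This forces $t_e=0$, because otherwise $|p_e|\ge\mu-\gamma\delta$. Thus $R_e\ge\delta|s_e|\ge s_e^2$.

From (9) and (10) we obtain

$$\mathcal E(w)\le4d\varepsilon\|w\|^2,\qquad\sum_{e\text{ stiff}}s_e^2\le\frac{C\|w\|^2}{\log(1/\varepsilon)}.\tag{12}$$

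Suppose that $i,i'\in V$ and that all edges meeting $i$ or $i'$ are soft. By (5), $b_i-b_{i'}$ is the sum of $x_i-x_{i'}$ and at most $4d$ terms, each within $\delta$ of $\pm\mu$. Since $|x_i-x_{i'}|\le\delta$, the vertex $i$ is resonant.

So if $i\notin Z$ and $i,i'\in V$, there is a stiff edge $e=\{j,l\}$ with $j\in\{i,i'\}$. We write

$$2w_i=2(w_i-w_j)+(w_j-w_l)+(w_j+w_l),\qquad |w_j+w_l|=|s_e|.$$

If $i'\notin V$, we write instead $w_i=w_i-w_{i'}$. Now square and sum over $i\in V\setminus Z$. Each edge is used a bounded number of times, so (12) yields

$$\|w\|_{Z^c}^2\le\frac{C\|w\|^2}{\log(1/\varepsilon)}.\tag{13}$$

*Step 3: localization.* Let $\nu=(1-\eta/2)\nu_\varepsilon$. Since $\Lambda_d\nu_\varepsilon^{-2/d}=4d\varepsilon$, Lemma 2 with a small enough tolerance gives $c_0>0$ such that

$$\mathcal E(u)+C\varepsilon\|u\|^2_{S^c}\ge(1+2c_0)\,4d\varepsilon\|u\|^2\tag{14}$$

for all finitely supported $u$ and all $|S|\le\nu$.

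Put $M=\lceil\varepsilon^{-1/2}\log(1/\varepsilon)\rceil$. For $y\in\mathbb Z^d$ let $Q_y=y+\{1,\dots,M\}^d$, and define

$$f_y(i)=\mathbf 1_{Q_y}(i)\prod_{l=1}^d\sqrt{\frac2M}\,\sin\frac{\pi(i_l-y_l)}M.$$

Then $\|f_y\|=1$ and $\sum_yf_y(i)^2=1$. Also $\sum_yf_y(i)f_y(j)=\cos(\pi/M)$ for $i\sim j$. Expanding the squares gives

$$\sum_y\mathcal E(f_yw)\le\mathcal E(w)+d\pi^2M^{-2}\|w\|^2.\tag{15}$$

Call $y$ *bad* if $|Z\cap Q_y|>\nu$, and let $Y$ be the number of bad $y$. For every other $y$, apply (14) with $u=f_yw$ and $S=Z\cap Q_y$. Summing, and using (12), (13) and (15), we find for small $\varepsilon$ that

$$(1+2c_0)\Big(\|w\|^2-\sum_{y\text{ bad}}\|f_yw\|^2\Big)\le(1+c_0)\|w\|^2.$$

Since $\|f_yw\|\le\|w\|_\infty\le4d\mu$, it follows that $(\operatorname{diam}\mathcal X)^2\le CY$.

*Step 4: counting.* At most $nM^d$ of the cubes meet $V$, and $M^d/\nu\le C\log^d(1/\varepsilon)$. With $k=\lceil\nu\rceil$, (11) gives

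$$\mathbb EY\le nM^d\binom{M^d}{k}(C\delta)^k\le nM^d\Big(\frac{CM^d\delta}{\nu}\Big)^{\nu}\le n\,e^{-(1-\eta/2-o(1))I(\varepsilon)}.$$

Both claims follow, since $|\mathcal X|>1$ implies $Y\ge1$. ∎

## 4 The CNC-MM algorithm: trapping by checkerboard data

We say that a vector is *supported well inside* a set if its support and all lattice neighbors of its support lie in that set.

**Definition 2** A set $T\subset V$ is a *trap of depth* $g>0$ if there are a set $F$ of edges inside $T$, numbers $\bar t_e>0$ for $e\in F$, and a vector $z$ supported well inside $T$, with the following property. Whenever $|(Lx)_e|\le\bar t_e$ for all $e\in F$, every MM step from $x$ satisfies

$$|(Lx^+)_e|<\bar t_e\quad(e\in F),\qquad \mathcal J(x^++z)\le\mathcal J(x^+)-g.$$

**Lemma 3** *Suppose that $V$ contains $P\ge1$ disjoint traps of depth $g$. Then every MM sequence with constant initial guess satisfies $\mathcal J(x^{(k)})\ge\min\mathcal J+Pg$ for all $k\ge1$. Moreover, $\mathcal J$ has a local minimizer that is not global.*

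*Proof* Since $Lx^{(0)}=0$, the edge bounds hold at every iterate by induction. The vectors $z$ of different traps affect different terms of (1), so their gains add up.

For the last claim, let $x$ minimize the coercive function $\mathcal J$ subject to the edge bounds of one trap. An MM step from $x$ preserves these bounds, so $x^+=x$ by (8). The bounds are therefore strict at $x$, and $x$ is a local minimizer. It is not global, because $\mathcal J(x+z)<\mathcal J(x)$. ∎

In the rest of this section we set $h_i:=\chi_ib_i-2d\mu$. In the variable $r=\chi x$, the functional reads

$$\mathcal J(x)=\frac12\sum_{i\in V}(r_i-h_i-2d\mu)^2+\sum_{\{i,j\}\in E}\psi(r_i+r_j).$$

**Lemma 4** *Let $u:\mathbb Z^d\to[0,1]$ be supported well inside $D\subset V$. Let $\lambda>0$, and suppose that $r=\chi x$ satisfies $|r_i|\le2\lambda$ on $D$. Then*

$$\mathcal J(x+\lambda\chi u)-\mathcal J(x)\le\lambda\langle Hr-h,u\rangle+\frac{\lambda^2}2\langle Hu,u\rangle+C|D|\lambda^{2+\kappa}.$$

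*Proof* Only edges inside $D$ are affected. On such an edge put $t=r_i+r_j$ and $s=\lambda(u_i+u_j)\ge0$. By (4),

$$\psi(t+s)-\psi(t)\le\mu s-\gamma ts-\tfrac\gamma2s^2+C\lambda^{2+\kappa}.$$

The terms $\mu s$ sum to $2d\mu\lambda\sum_iu_i$. The fidelity term changes by $\lambda\langle r-h-2d\mu,u\rangle+\lambda^2\|u\|^2/2$. Adding these contributions proves the claim. ∎

We write $D_l$ for the set of lattice points within graph distance $l$ of $D$.

### 4.1 Traps near the convexity limit

**Proposition 3** *For every $\eta\in(0,1)$ there is $\varepsilon_0$ such that the following holds for $\varepsilon\le\varepsilon_0$. There is a set $T\subset\mathbb Z^d$ of diameter at most $C\varepsilon^{-1/2}$, each of whose translates in $V$ is a trap of depth $c\,\varepsilon^{1+2/\kappa}\nu_\varepsilon$ on an event of probability at least $e^{-(1+\eta)I(\varepsilon)}$. This event depends only on the data in that translate.*

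*Proof* *Step 1: the core.* Let $\Omega\subset\mathbb R^d$ be an open ball of volume $(1+\eta/2)(\Lambda_d/(4d))^{d/2}$. Its first Dirichlet eigenvalue is less than $4d$. So there is $U\in\mathcal C_c^\infty(\Omega)$ with $0\le U\le1$ and $\int|\nabla U|^2<4d\int U^2$.

Set $D=\{i:\sqrt\varepsilon\,i\in\Omega\}$ and $u_i=U(\sqrt\varepsilon\,i)$. For small $\varepsilon$, the vector $u$ is supported well inside $D$. Riemann sums and Taylor's formula give

$$|D|=(1+\eta/2+o(1))\nu_\varepsilon,\qquad\langle Hu,u\rangle\le-c\varepsilon|D|,\qquad\|\Delta u\|_\infty\le C\varepsilon.\tag{16}$$

*Step 2: the collar and the event.* Let $\omega\in(0,1)$ be a constant, to be fixed in Step 5, and put

$$\lambda=\omega\varepsilon^{1/\kappa},\qquad\alpha=\omega\lambda,\qquad\theta_i=\alpha\,(5/4)^{(\operatorname{dist}(i,D)-1)_+}.$$

Let $\ell$ be the first distance from $D$ at which $\theta_i\ge4d\mu$, and let $T=D_\ell$. Then $\ell=O(\log(1/\varepsilon))$, so $|T|=(1+o(1))|D|$. Also $\theta_i\le5d\mu$ on $T$. We translate all these objects so that $T\subset V$.

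Consider the event that, for some $\zeta\in[0,\alpha/10]^D$ extended by zero,

$$h_i=\gamma(\Delta\zeta)_i-2\varepsilon\alpha\quad(i\in D),\qquad-\frac{\theta_i}2\le h_i\le-\frac{\theta_i}3\quad(i\in T\setminus D).\tag{17}$$

The restriction of $\Delta$ to $D$ is a positive definite integer matrix, so its determinant is at least one. Hence (17) defines a set of volume at least $(c\alpha)^{|T|}$ in $\mathbb R^T$. On this set each $|b_i-\bar x_i|$ is at most a constant. The probability of (17) is therefore at least

$$(c\alpha)^{|T|}=e^{-(1+\eta/2+o(1))I(\varepsilon)}.$$

*Step 3: a barrier.* Assume (17) and $\varepsilon\le1/10$, so that $2d\gamma\le0.55$. We claim that $\bar r:=\theta+\zeta$ satisfies

$$(H\bar r)_i>h_i\quad(i\in D_{\ell-1}),\qquad\bar r_i+h_j>0\quad(i,j\in T,\ i\sim j).\tag{18}$$

For $i\in D$ we have $(H\bar r)_i=\gamma(\Delta\zeta)_i-\varepsilon(\alpha+\zeta_i)>h_i$. For $i\in D_{\ell-1}\setminus D$, every neighbor $j$ has $\bar r_j\le\frac54\theta_i$, so

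$$(H\bar r)_i\ge\big(1-0.55\cdot\tfrac94\big)\theta_i>-\theta_i/3\ge h_i.$$

Finally, $|h_j|\le0.055\alpha+0.2\alpha$ on $D$. Thus $h_j\ge-\theta_j/2$ on all of $T$, while $\bar r_i\ge\frac45\theta_j$ for $i\sim j$. This proves (18).

*Step 4: invariance.* Let $F$ consist of all edges inside $T$, with $\bar t_{ij}=\bar r_i+\bar r_j$. Take an MM step from a point that obeys these bounds, and put $r=\chi x^+$. The optimality condition of (6) is

$$r_i-h_i-2d\mu+\sum_{j\in V,\ j\sim i}p_{ij}=0,\tag{19}$$

where $|p_{ij}|\le\mu$, and $p_{ij}=m_{ij}'(r_i+r_j)$ if $r_i+r_j>0$. In particular, $h_i\le r_i\le h_i+4d\mu$.

Suppose that $\beta:=\max_T(r-\bar r)\ge0$, and let $i$ attain the maximum. At distance $\ell$ from $D$ we have $r<4d\mu\le\bar r$. So $i\in D_{\ell-1}$, and all $2d$ neighbors $j$ of $i$ lie in $T$. For each of them, (18) gives

$$0<\bar r_i+h_j\le r_i+r_j\le\bar t_{ij}+2\beta.$$

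By (7), $p_{ij}\ge\mu-\gamma\bar t_{ij}-2\rho\beta$. Substituting in (19) and using $4d\rho=1$, we obtain

$$0\ge(H\bar r)_i-h_i+(1-4d\rho)\beta=(H\bar r)_i-h_i>0,$$

a contradiction. Hence $h\le r<\bar r$ on $T$. Together with (18), this gives $|r_i+r_j|<\bar t_{ij}$ on $F$.

*Step 5: depth.* Step 4 shows that $|r_i|\le2\alpha$ on $D$. By (16) and (17),

$$\langle Hr-h,u\rangle=\gamma\langle r-\zeta,\Delta u\rangle+\varepsilon\langle2\alpha-r,u\rangle\le C\varepsilon\alpha|D|.$$

Lemma 4 now gives

$$\mathcal J(x^++\lambda\chi u)-\mathcal J(x^+)\le\varepsilon\lambda^2|D|\,\big(C\omega-c+C\omega^\kappa\big),$$

with $c$ and $C$ independent of $\omega$. Fixing $\omega$ small yields the stated depth, with $z=\lambda\chi u$. ∎

### 4.2 Traps away from the convexity limit

The barrier above needs $\varepsilon$ to be small. For larger $\varepsilon$ it is enough to find traps of some fixed positive probability.

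**Proposition 4** *For every $\varepsilon_1\in(0,\varepsilon_{\max}]$ there are a finite set $T\subset\mathbb Z^d$ and a number $q>0$ such that the following holds for $\varepsilon\in[\varepsilon_1,\varepsilon_{\max}]$. Each translate of $T$ in $V$ is a trap on an event that has probability at least $q$ and depends only on the data in that translate.*

*Proof* In this proof constants may depend on $\varepsilon_1$. Take $u$ and $D$ from Step 1 above, for one small parameter value below $\varepsilon_1$. Since $\langle Hu,u\rangle$ decreases as $\gamma$ grows, $\langle Hu,u\rangle\le-c$ on the whole range.

Let $0<\alpha\le\lambda$ be small constants with $5\gamma\alpha\le\mu$. Choose $\ell$ so that

$$\Big(1+\frac\alpha{4d\mu}\Big)^\ell>|D_\ell|.\tag{20}$$

Let $T=D_\ell$, translated into $V$. Let $F$ be the set of edges inside $D$, with $\bar t_e=5\alpha$. Put $p^0_e=\frac12(\mu-5\gamma\alpha)(L\chi)_e$ on $F$, and $p_e^0=0$ elsewhere. The event

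$$|b_i-(L^Tp^0)_i|\le\alpha\qquad(i\in T)\tag{21}$$

has probability bounded below by some $q>0$.

Assume (21), and take an MM step from a point that obeys the edge bounds. For $e\in F$, replace $m_e$ on $|t|\ge5\alpha$ by its tangent lines at $\pm5\alpha$. The modified surrogate is still strongly convex. Let $y$ be its minimizer, let $p$ be the multiplier, and put $\tilde p=p-p^0$.

By (7), the modified slopes on $F$ are at least $\mu-5\gamma\alpha=|p_e^0|$. Therefore

$$y+L^T\tilde p=b-L^Tp^0,\qquad|\tilde p_e|\le2\mu,\qquad\tilde p_e(Ly)_e\ge0\quad(e\in E).$$

Sum the first equation over $A_l=\{i\in D_l:y_i>2\alpha\}$, where $l<\ell$. By (21),

$$\alpha|A_l|\le-\langle\tilde p,L\mathbf 1_{A_l}\rangle.$$

An edge from $A_l$ to a vertex with $y_j\le2\alpha$ contributes at most zero to the right side. Every other edge leaving $A_l$ ends in $A_{l+1}\setminus A_l$. Hence

$$\alpha|A_l|\le4d\mu\,\big(|A_{l+1}|-|A_l|\big).$$

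By (20), $A_0$ must be empty. The same argument applies to $-y$, so $|y_i|\le2\alpha$ on $D$ and $|(Ly)_e|<5\alpha$ on $F$. The two surrogates thus agree near $y$, and convexity gives $x^+=y$.

On the support of $u$, (21) implies $|h_i|\le(10d\gamma+1)\alpha$. By Lemma 4,

$$\mathcal J(x^++\lambda\chi u)-\mathcal J(x^+)\le C\lambda\alpha-c\lambda^2+C\lambda^{2+\kappa}.$$

This is negative if we fix first $\lambda$ and then $\alpha$ small enough. ∎

## 5 Convergence analysis

We can now locate the threshold. The quantities $\varepsilon_n$ and $I$ are those of (3).

**Proposition 5** *Assume A1)–A3) and H1)–H2), and fix $\eta\in(0,1)$. Let $N\to\infty$, with $\varepsilon$ and $\bar x$ allowed to depend on $N$.*

*s1) If $\varepsilon\le(1-\eta)\varepsilon_n$, then with probability tending to one $\mathcal J$ has exactly one stationary point, and every MM sequence converges to this global minimizer.*

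*s2) If $(1+\eta)\varepsilon_n\le\varepsilon\le\varepsilon_{\max}$, then with probability tending to one $\mathcal J$ has a local minimizer that is not global, and every MM sequence with constant initial guess satisfies $\lim_k\mathcal J(x^{(k)})>\min\mathcal J$.*

*Proof* The function $I$ decreases on $(0,1)$. For fixed $\vartheta>0$, (3) gives

$$I(\vartheta\varepsilon_n)=(\vartheta^{-d/2}+o(1))\log n.$$

For s1), apply Proposition 2 with a tolerance $\eta'$ such that $(1-\eta')(1-\eta)^{-d/2}>1$. Then $\mathbb P(|\mathcal X|>1)\to0$, and Lemma 1 gives convergence.

For s2), apply Proposition 3 with a tolerance $\eta'$ such that $(1+\eta')(1+\eta)^{-d/2}<1$. If $\varepsilon\le\varepsilon_0$, the grid contains at least $c\varepsilon^{d/2}n=n^{1-o(1)}$ disjoint translates of $T$. Their events are independent, and for large $n$ each has probability at least $n^{-1+c}$. If $\varepsilon>\varepsilon_0$, Proposition 4 supplies $cn$ independent events of probability at least $q$. In both cases a trap exists with probability tending to one, and Lemma 3 applies. ∎

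For fixed $\varepsilon>0$, the method therefore fails on large grids. The next result measures by how much. For an MM sequence generated by a measurable rule, set

$$e_{\mathcal J}:=\frac1n\,\mathbb E\Big[\lim_k\mathcal J(x^{(k)})-\min\mathcal J\Big],\qquad e_x:=\frac1n\,\mathbb E\Big[\limsup_k\operatorname{dist}\big(x^{(k)},\arg\min\mathcal J\big)^2\Big].$$

**Proposition 6** *Assume A1)–A3) and H1)–H2). For every $\eta\in(0,1)$ there is $\varepsilon_0$ such that, if $\varepsilon\le\varepsilon_0$, $N\ge1/\varepsilon$ and the initial guess is constant, then*

$$e^{-(1+\eta)I(\varepsilon)}\le e_{\mathcal J}\le e_x\le e^{-(1-\eta)I(\varepsilon)}.$$

*The last two inequalities hold for every $N$ and every initial guess.*

*Proof* Let $x$ be an accumulation point of the sequence and $x^*$ a global minimizer. Both are stationary. By (9) and (10),

$$\mathcal J(x)-\mathcal J(x^*)\le\frac\varepsilon2\|x-x^*\|^2,\qquad\|x-x^*\|\le\operatorname{diam}\mathcal X.$$

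With Proposition 2, this proves the last two inequalities.

For the first, place $c\varepsilon^{d/2}n$ disjoint translates of $T$ in $V$. Lemma 3 and Proposition 3, with tolerance $\eta/2$, give

$$e_{\mathcal J}\ge c\,\varepsilon^{1+2/\kappa}e^{-(1+\eta/2)I(\varepsilon)}.$$

For small $\varepsilon$ the prefactor is at least $e^{-\eta I(\varepsilon)/2}$. ∎

The failure statements cover some other standard strategies as well. The convex total variation solution with the same $\mu$ is one L-MM step from a constant signal, so it may serve as the initial guess.

Moreover, Propositions 3 and 4 use only (7) and the bounds on $m'$ and $m''$. Inequality (7) persists if iteration $k$ majorizes $\mu\phi(\cdot;a_k)$ for some $a_k\le a$. Increasing the concavity parameter gradually along the iterations, in the spirit of [2], therefore does not escape the traps.

## 6 Examples

### 6.1 Example 1

We compare the threshold with the exact convexity limit of a finite grid. One has $\|L\|^2=4d\cos^2(\pi/(2N))$. The Hessian of $\mathcal J$ at $t\chi$ tends to $\mathrm{Id}-\gamma L^TL$ as $t\downarrow0$. Together with (4), this shows that $\mathcal J$ is convex if and only if $\varepsilon\le\tan^2(\pi/(2N))$, whatever the data.

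Table 2 uses $\Lambda_1=\pi^2$ and $\Lambda_2=\pi j_0^2$, where $j_0\approx2.405$ is the first positive zero of the Bessel function $J_0$.

| | signals ($d=1$) | images ($d=2$) |
|---|---|---|
| loss of convexity | $\sim\dfrac{\pi^2}{4n^2}$ | $\sim\dfrac{\pi^2}{4n}$ |
| $\varepsilon_n$ for $\phi_{\log}$, $\phi_{\rm rat}$ | $\pi^2\Big(\dfrac{\log\log n}{\log n}\Big)^2$ | $\dfrac{\pi j_0^2}{8}\,\dfrac{\log\log n}{\log n}$ |
| $\varepsilon_n$ for $\phi_{\rm atan}$ | $\dfrac{\pi^2}4\Big(\dfrac{\log\log n}{\log n}\Big)^2$ | $\dfrac{\pi j_0^2}{16}\,\dfrac{\log\log n}{\log n}$ |

**Table 2** Values of $\varepsilon$ at which convexity and global optimality are lost, to leading order as $n\to\infty$.

The three penalties share one convexity limit, but the arctangent penalty has a lower threshold. Its third derivative vanishes at the origin, so it stays nearly maximally concave over a wider range of differences.

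### 6.2 Example 2

We now drop H1) and let $b$ be arbitrary, with $\varepsilon$ small and $N\ge1/\varepsilon$. Since $\|z\|^2\ge\rho\|Lz\|^2$, Proposition 1 gives, for every stationary $x$,

$$\mathcal J(x)-\min\mathcal J\le dn\,\sup_{s\in\mathbb R}\Big(\frac{\varepsilon\rho}2-c\min(|s|,1)^\kappa\Big)s^2\le Cn\,\varepsilon^{1+2/\kappa}.$$

Conversely, choose $b$ to satisfy (17) on $c\varepsilon^{d/2}n$ disjoint translates of $T$. By Lemma 3, every MM sequence with constant initial guess keeps a gap of at least $cn\,\varepsilon^{1+2/\kappa}$.

The worst-case gap per sample is thus of order $\varepsilon^3$ for $\phi_{\log}$ and $\phi_{\rm rat}$, and of order $\varepsilon^2$ for $\phi_{\rm atan}$. Under H1), Proposition 6 makes the expected gap smaller than every power of $\varepsilon$.

## 7 Conclusions

In Gaussian denoising on grids, CNC-MM remains globally optimal on a window beyond the convexity limit that shrinks only logarithmically with the number of samples. The window closes when the noise first produces a nearly exact checkerboard on a ball of about $\nu_\varepsilon$ samples.

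This pattern traps all admissible majorants. Any advantage of CNC-MM over L-MM in avoiding local minimizers is therefore invisible in the threshold and in the leading exponent of the error. This is compatible with the savings in iterations reported in [10].

Our results are asymptotic and assume exact minimization of each surrogate. They concern the optimization error rather than the quality of the restoration. We have not determined whether the initial guess $x^{(0)}=b$ fails at the same threshold.

## Appendix

*Proof of Lemma 2.* The Faber–Krahn inequality [9] states that every nonzero, compactly supported Lipschitz function $f$ on $\mathbb R^d$ satisfies

$$\int|\nabla f|^2\ge\Lambda_d\,|\{f\ne0\}|^{-2/d}\int f^2.$$

Suppose that the lemma fails for some $w$. Replacing $w$ by $|w|/\|w\|$, we may assume that $w\ge0$ and $\|w\|=1$. Then

$$\mathcal E(w)<(1-\eta)\Lambda_d\nu^{-2/d},\qquad\|w\|^2_{S^c}\le\Lambda_d/K.\tag{22}$$

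Let $W$ be the multilinear interpolant of $w$. Let $\overline W$ equal $w_i$ on $i+[0,1)^d$.

On a unit cube, each partial derivative of $W$ is a convex combination of $2^{d-1}$ edge differences, with weights of mean $2^{1-d}$. Each edge belongs to $2^{d-1}$ cubes. By Jensen's inequality, $\int|\nabla W|^2\le\mathcal E(w)$.

On each cube, $|W-\overline W|$ is at most the sum of the absolute edge differences. Hence $\int(W-\overline W)^2\le C\mathcal E(w)$.

Let $\widehat S=S+[0,1)^d$. By (22) and $\nu\ge K$,

$$\|W\|_{L^2(\widehat S^c)}\le\vartheta,\qquad\|W\|_{L^2(\widehat S)}\ge1-\vartheta,\qquad\text{where }\vartheta:=C\big(K^{-1/2}+K^{-1/d}\big).$$

Put $f=(W-\sqrt{\vartheta/\nu}\,)_+$. Chebyshev's inequality on $\widehat S^c$ gives $|\{f\ne0\}|\le(1+\vartheta)\nu$. The triangle inequality on $\widehat S$ gives $\|f\|_{L^2}\ge1-\vartheta-\sqrt\vartheta$. For large $K$ it follows that

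$$\mathcal E(w)\ge\int|\nabla f|^2\ge\Lambda_d\,\nu^{-2/d}(1+\vartheta)^{-2/d}\big(1-\vartheta-\sqrt\vartheta\big)^2.$$

Since $\vartheta\to0$ as $K\to\infty$, this contradicts (22) when $K$ is large enough. ∎
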